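# Spurious Random Slopes in Nonparametric Maximum Likelihood for Binary Response

Claude

*Autonomous unpublished manuscript*

**Abstract.** The nonparametric maximum likelihood estimator (NPMLE) for binary response with random coefficients is used to reveal heterogeneity in slopes. We ask what it reports when the slopes are constant. In an identified model with a random intercept and $d-1$ bounded covariates, it spreads the slopes over a range of exact order $n^{-(d+1)/(7d+5)}$. The rescaled estimate has a nonrandom limit, under which the slopes given the intercept are Student $t$ with $3d+3$ degrees of freedom. Its log likelihood exceeds that of the best single index model by $(\Lambda+o_P(1))n^{(3d+1)/(7d+5)}$, where $\Lambda>0$. With one random slope the spread is $n^{-3/19}$, the likelihood gain is $n^{7/19}$ and the Hellinger error is $n^{-6/19}$, so the cube root rate is lost.

## 1. Introduction

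Nonparametric maximum likelihood for mixtures originates with Kiefer and Wolfowitz (1956). Cosslett (1983) applied it to binary response with a random intercept, and Ichimura and Thompson (1998) proved consistency when the slopes are random too. Gu and Koenker (2022) made the latter estimator practical by enumerating the cells of a hyperplane arrangement. Unlike the deconvolution method of Gautier and Kitamura (2013), it needs no tuning parameters.

We consider the model
$$y_i=1\{a_i+b_i^\top z_i\ge v_i\},\qquad i=1,\dots,n. \tag{1}$$
The covariates $x_i=(z_i,v_i)\in\mathbb R^{d-1}\times\mathbb R$ are observed, the *types* $\eta_i=(a_i,b_i)\in\mathbb R^d$ are not, and $d\ge2$. We call $a+b^\top z$ the *threshold* of a type, and write
$$\mathbf 1_\eta(x)=1\{a+b^\top z\ge v\},\qquad p_F=\int\mathbf 1_\eta\,dF(\eta).$$
An NPMLE $\hat F_n$ maximizes the likelihood over all distributions on $\mathbb R^d$. The *single index* model consists of the distributions under which $b$ is constant.

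In their study of commuters, Gu and Koenker find dispersed slopes and a higher likelihood than single index fits achieve, and take both as signs of heterogeneity. How much dispersion, and how much gain in likelihood, would appear if the single index model were true? We determine both to first order.

Earlier theory does not answer this question. With known slopes, (1) is the current status model, where the Hellinger rate is $n^{-1/3}$ (van de Geer, 1993). With random slopes and choice probabilities bounded away from zero and one, entropy bounds for convex hulls (Ball and Pajor, 1990; Carl, 1997) give the upper bound $n^{-(d+1)/(4d+2)}$. One might hope that the NPMLE adapts to the smaller model, as it does to finitely discrete Gaussian and Poisson mixtures (Zhang and Volgushev, 2026). Overfitted finite mixtures would suggest a spread of order $n^{-1/4}$ (Chen, 1995). Both guesses fail here. We know of no earlier exact rate or limit theorem for this problem.

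Section 2 gives an informal account for one slope, and Section 3 states the result. Sections 4 and 5 develop a Gaussian approximation and relate it to the likelihood. All proofs are in Appendix A.

## 2. One Random Slope

This section is heuristic and is not used in the proofs. Let $d=2$, and suppose that the fitted mass has local density $f$. Rearranging the mass in a square of side $s$ changes the choice probability by about $fs^2$ on a strip of probability about $s$. The change is comparable to the noise when $nf^2s^5\approx1$. Each square of that size acts as one fitted parameter, so fitting noise raises the log likelihood by about $n^{2/5}\int f^{4/5}$.

This gain rewards dispersion. Spreading the slopes over a width $\delta$ earns $n^{2/5}\delta^{1/5}$. A symmetric spread changes the choice probabilities only at order $\delta^2$, and so costs $n\delta^4$. The two balance at $\delta=n^{-3/19}$. The cost depends on the spread only through its conditional variance, and the density that maximizes $\int f^{4/5}$ for a given variance is Student's $t_9$.

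## 3. The Limiting Distribution of the Slopes

**Assumption 1.** The pairs $(x_i,\eta_i)$ are iid, and $\eta_i$ is independent of $x_i$. Under the true distribution $F_0$ the slope is a constant $\theta_0$. The intercept has a density $f_0$ that is continuous and positive on a compact interval and zero outside it.

**Assumption 2.** The covariates have a bounded density $g$ that is continuous and positive on $Z\times\mathbb R$ and zero elsewhere. The set $Z$ is compact and convex with nonempty interior.

These conditions identify $F_0$, as the proof of Lemma 4 shows. See Gaillac and Gautier (2021) for general identification results with limited covariate variation.

Replacing $v$ by $v-\theta_0^\top z$ and changing units, we take $\theta_0=0$ and the interval to be $[0,1]$. We also move the origin of $z$ to the interior of $Z$. This changes intercepts by $O(|b|)$ and does not affect the limits below. Put
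$$\gamma=\frac{2d}{2d+1},\qquad \delta=n^{-\frac{d+1}{7d+5}},\qquad m=n\delta^4=n^{\frac{3d+1}{7d+5}}.$$

Let $p_0=p_{F_0}$ and $u_F=p_F-p_0$. On $Z\times(0,1)$ let $w=g/\{p_0(1-p_0)\}$ and $\|u\|_w^2=\int u^2w$. Write $q_F(x,y)$ for the probability of response $y$ at $x$, and $q_0=q_{F_0}$. The log likelihood ratio and the Hellinger distance are given by
$$L(F)=\sum_i\log\frac{q_F}{q_0}(x_i,y_i),\qquad H^2(F)=\frac12\int\sum_y(\sqrt{q_F}-\sqrt{q_0})^2g\,dx.$$
Finally, $\tilde F$ denotes the law of $(a,b/\delta)$ under $F$.

**The gain.** Let $W$ be white noise on the covariate space, and let $F_\square$ be the uniform law on the unit cube of types. For a bounded weight $\omega(z)\ge0$ with bounded support, define
$$\kappa(\omega)=\lim_{t\to\infty}t^{-\gamma}\,\mathbb E\sup_G\Big\{t\!\int(p_G-p_{F_\square})\sqrt\omega\,dW-\frac{t^2}2\!\int(p_G-p_{F_\square})^2\omega\,dx\Big\}, \tag{2}$$
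where $G$ ranges over distributions on the cube. Lemma 3 shows that the limit exists and is positive unless $\omega=0$ a.e. Set $c(a)=\kappa(w(\cdot,a))$. For a measure $F$ whose absolutely continuous part has density $f$, let
$$J(F)=\int_0^1\!\!\int c(a)f(a,b)^\gamma\,db\,da .$$

The centered Student density on $\mathbb R^{d-1}$ with $3d+3$ degrees of freedom and covariance $\Sigma$ is
$$\tau_\Sigma(b)\propto\Big(1+\frac{b^\top\Sigma^{-1}b}{3d+1}\Big)^{-(2d+1)}.$$
With $M=f_0\Sigma$, the value of $J$ at the density $f_0(a)\tau_{\Sigma(a)}(b)$ is
$$\mathcal E(M)=\Big(\int\tau_I^\gamma\Big)\int_0^1c\,f_0^\gamma\,\{\det(M/f_0)\}^{1/(4d+2)}\,da .$$

**The cost.** Let $\mathcal A$ be the convex cone of pairs $(M,U)$ with
$$U(z,v)=\alpha_0(v)+\alpha_1(v)^\top z-\tfrac12z^\top M'(v)z+\int(\mathbf 1_{(a,b)}-\mathbf 1_{(a,0)})\,d\nu(a,b). \tag{3}$$
Here $\alpha_0,\alpha_1,M$ are smooth with compact support in $(0,1)$, and $M$ takes positive semidefinite values. The finite measure $\nu$ has a bounded marginal density in $a$, and the thresholds of its types over $Z$ lie in a compact subset of $(0,1)$. The term in $M$ is the bias caused by spreading the slopes. The other terms are the adjustments available to offset it. Let $\bar{\mathcal A}$ be the closure of $\mathcal A$ in $L^1\times L^2(w)$, and put
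$$\Lambda=\sup_{(M,U)\in\bar{\mathcal A}}\ \mathcal E(M)-\tfrac12\|U\|_w^2. \tag{4}$$

**Theorem 1.** *Under Assumptions 1 and 2, problem (4) has a unique solution $(M_*,U_*)$. We have $0<\Lambda<\infty$ and $U_*\ne0$, and $\Sigma=M_*/f_0$ is positive definite almost everywhere. The following hold in probability, uniformly over all choices of the NPMLE.*

1. *The law of $(a,b/\delta)$ under $\hat F_n$ converges weakly to the law with density $f_0(a)\tau_{\Sigma(a)}(b)$.*
2. *$u_{\hat F_n}/\delta^2\to U_*$ weakly in $L^2(Z\times(0,1))$, and $H(\hat F_n)/\delta^2$ is bounded away from zero and infinity.*
3. *$L(\hat F_n)/m\to\Lambda$, while the supremum of $L/m$ over the single index model tends to zero.*

**Remark.** Problem (4) simplifies when $d=2$ and $g(z,v)=g_1(z)g_2(v)$. Let $e(z)$ be the residual from the population regression of $z^2$ on $(1,z)$, and put $\sigma^2=\mathbb Ee^2$ and $w_2=g_2/\{p_0(1-p_0)\}$. For convex $\phi$ we have $\mathbb E\,e\phi\ge0$, as is seen by subtracting the chord through the two roots of $e$. The projection of (3) on $e$ is therefore $-\frac12eM_1'$, where
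$$M_1(v)=M(v)+2\sigma^{-2}\int\mathbb E\{e(z)(a+bz-v)_+\}\,d\nu\ \ge\ M(v).$$
So $\nu$ can be dropped, and with $M\ge0$ smooth and compactly supported in $(0,1)$,
$$\Lambda=\sup_M\ \kappa(g_1)\Big(\int\tau_1^{4/5}\Big)\int w_2^{2/5}f_0^{7/10}M^{1/10}-\frac{\sigma^2}8\int w_2(M')^2 .$$

**Remark.** A likelihood ratio test of constant slopes with critical value $o(m)$ rejects a true hypothesis with probability tending to one. In the arXiv version of Gu and Koenker (2022), the tabulated gains over the best single index fit are 3.3, 9.4 and 1.2, at $n=79$, $355$ and $316$. The corresponding values of $n^{7/19}$ are 5.0, 8.7 and 8.3. This comparison is not a test, since $\Lambda$ is unknown and our assumptions need not hold for those data.

## 4. A Gaussian Allocation Problem

Let $\lambda=2d/(d+1)$, and let $\mathcal N(s,D)$ be the least number of sets of diameter at most $s$ that cover $D$. A subset of a Hilbert space has *size* $S\ge1$ if
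$$\log\mathcal N(s)\le S(\sqrt S/s)^\lambda\qquad(0<s\le\sqrt S).$$
It then has every larger size. We use two known bounds.

* **(F1)** (Haussler, 1995.) The functions $\mathbf 1_\eta$ form a class of VC dimension $d$. Hence a family of them that disagree only on a set of $\mu$-measure $e^2$ has $\mathcal N(s)\le1+C(e/s)^{2d}$ in $L^2(\mu)$.
* **(F2)** (Carl, 1997.) If $D$ lies in a Hilbert ball of radius $A$ and $\mathcal N(s,D)\le C_0(A/s)^{2d}$ for $s\le A$, then $\log\mathcal N(s,\operatorname{conv}D)\le C(A/s)^\lambda$, where $C$ depends on $C_0$ and $d$.

**Lemma 1.** *Suppose that $D$ lies in the ball of radius $t\ge2$ and $\mathcal N(s,D)\le N+(A/s)^{2d}$ for all $s>0$, where $N\ge1$. Then $t\operatorname{conv}D$ has size $C\{(tA)^\gamma+N\log t\}$.*

A *problem* is a finite list of finite measures $F_k$, each on a set of types with a map $h_k$ from that set into a common separable Hilbert space. Let $W$ be the isonormal process on this space. A *policy* is a list of random measures $G_k$, jointly distributed with $W$, such that $\mathbb EG_k=F_k$ and $G_k$ always has the same total mass as $F_k$. Its *outcome* and *payoff* are
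$$u=\sum_k\int h_k\,d(G_k-F_k),\qquad \mathbb E\{W(u)-\tfrac12\|u\|^2\}.$$
The *value* $V$ is the supremum of the payoffs. The size of a problem is that of the convex set of all possible outcomes.

All our sets satisfy Dudley's entropy condition, so $W(u)$ is defined on them by a uniformly convergent orthonormal series. Averaging policies, or taking conditional expectations given $W$, does not lower the average payoff. Adding a nonrandom measure to a policy shows that $V$ increases with each $F_k$.

**Lemma 2.** *Consider a problem of size $S$.*

*(a) The supremum $Y$ of $W(u)-\frac14\|u\|^2$ over outcomes satisfies $\mathbb EY^2\le CS^2$. Hence $V\le CS$, and policies with nonnegative payoff have $\mathbb E\|u\|^2\le CS$.*

*(b) Let $G$ be a list with means $F_k$ and bounded, possibly random, masses. Let $I$ be a random variable with at most $e^T$ values. There are lists $G^j$, distributed as $G$ given $I=j$, such that the payoff of $\sum_j\mathbb P(I=j)G^j$ is at least that of $G$ minus $(2T\,\mathbb E\|u\|^2)^{1/2}$.*

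*(c) Suppose that the same measures with maps $e_k$ form a problem of size $S'\le S$. Then the problem with maps $h_k+e_k$ has value at least $V-C\sqrt{SS'}$. This remains true if policies may depend only on the restriction of $W$ to a closed subspace containing the ranges of the $h_k$.*

Part (b) lets us impose surely, and at small cost, constraints that held only in expectation. Conditioning on a small partition and then using a transportation inequality is a device that also appears in Austin (2019).

Let $h^\omega_\eta=\sqrt{\omega(z)}(\mathbf 1_\eta-\mathbf 1_0)\in L^2(dx)$, and let $Q$ be the unit cube.

**Lemma 3.** *(a) The limit (2) exists and equals*
$$\lim_{t\to\infty}t^{-\gamma}V(tF_\square;h^\omega)=\lim_{t\to\infty}t^{-\gamma}\sup_FV(tF;h^\omega),$$
*where $F$ ranges over distributions on $Q$. It is positive unless $\omega=0$ a.e., and $\kappa(s\omega)=s^{\gamma/2}\kappa(\omega)$. On weights with a common bound and a common bounded support, $\kappa$ is bounded and uniformly continuous in $L^1$.*

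*(b) There is a unitary map $\mathcal R:L^2(dx)\to L^2(d\eta)$, equivariant under translations and dilations of the types, with the following property. If $\sqrt\omega$ is smooth, then $\{1_{Q^c}\mathcal Rh^\omega_\eta:\eta\in Q\}$ has $\mathcal N(s)=o(s^{-2d})$ as $s\to0$, and both limits in (a) are unchanged when $h^\omega$ is replaced by $1_Q\mathcal Rh^\omega$.*

## 5. From White Noise to Binary Response

From now on we round $1/\delta$ to an integer, which does not affect Theorem 1. We have $m^{2d+1}\sim n^d\delta^{d-1}$, and $m\ge\delta^{-2}$ for large $n$. For sets in the ball of radius $\sqrt n$, Lemma 1 gives
$$\mathcal N(s,D)\le O(1/\delta)+\epsilon\,\delta^{d-1}s^{-2d}\ \Longrightarrow\ \sqrt n\operatorname{conv}D\text{ has size }C\epsilon^{1/(2d+1)}m+O(\delta^{-1}\log n). \tag{5}$$

Let $\mathcal B_R=\{F:H(F)\le R\delta^2\}$ for $1\le R\le\delta^{-2}$, and let $\rho(v)=\min(v,1-v)$. Call a measure $\mu$ on $Z\times\mathbb R$ *regular* if its mass is at most $C\log n$ and
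$$\mu\{v\in I\}\le C|I|/\operatorname{dist}(I,\{0,1\})$$
for all intervals $I\subset[-1,2]$ of length at least $\delta$.

**Lemma 4.** *(a) For $F\in\mathcal B_R$, the types whose threshold leaves $[-\epsilon,1+\epsilon]$ somewhere on $Z$ have mass at most $C_\epsilon R^2\delta^4$. Moreover*
$$\int(|b|^2\wedge1)\,dF\le CR\delta^2,\qquad F\{\rho(a)\le r\}\le Cr\quad(r\ge R\delta^2).$$
*For fixed $R$, $u_F\to0$ uniformly on $Z\times\mathbb R$ and over $\mathcal B_R$.*

*(b) For each $R$ the types can be partitioned into $O(1/\delta)$ blocks with the following property. Let $G$ range over distributions whose block masses match those of some member of $\mathcal B_R$, and let $\mu$ be regular. For $0<r\le1$, the functions $\sqrt n\,p_G1\{\rho(v)\le r\}$ form a set of size $CRm(r+\sqrt\delta)^{1/(2d+1)}$ in $L^2(\mu)$. For fixed $R,B\ge1$ and large $n$, the contributions to $\sqrt n\,p_G$ from blocks not contained in $\{|a|\le2,\ |b|\le B\delta\}$ form a set of size $C_RmB^{-1/(2d+1)}$.*

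For dyadic $r\in(0,\frac12)$ let $w_r=w1\{\rho(v)\ge r\}$, and let $V_r(F)$ be the value for the measure $\sqrt nF$ and the map $\sqrt{w_r}\mathbf 1_\eta$. The next lemma passes from a cube to general measures, following the plan used for quantization by Zador (1982) and Bucklew and Wise (1982).

**Lemma 5.** *Fix $R$ and $r$.*

*(a) If $F_n\in\mathcal B_R$ and $\tilde F_n\Rightarrow\tilde F$ along a subsequence, then $\limsup V_r(F_n)/m\le J(\tilde F)$ along it.*

*(b) Let $\tilde K_n$ have a fixed continuous subprobability density $k$ with compact support in $(r,1-r)\times\mathbb R^{d-1}$. Then $\liminf V_r(K_n)/m\ge J(k)$, and this problem has size $O(m)$.*

Let $L_r$ be the part of $L$ that comes from observations with $\rho(v_i)\ge r$. Its Gaussian counterpart is
$$X_r(F)=\sqrt n\,W(u_F\sqrt{w_r})-\tfrac n2\|u_F\|^2_{w_r}.$$
Probabilities are outer probabilities where necessary.

**Lemma 6.** *(a) For some $R$, with probability tending to one, $L<0$ outside $\mathcal B_R$.*

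*(b) Given $R$ and $\epsilon$, for all small $r$ we have $\sup_{\mathcal B_R}(L-L_r)\le\epsilon m$ with probability tending to one.*

*(c) For fixed $R,r$ and nonempty nonrandom sets $\mathcal U_n\subset\mathcal B_R$,*
$$\sup_{\mathcal U_n}L_r=\mathbb E\sup_{\mathcal U_n}X_r+o_P(m).$$

It remains to identify the biases that accompany a given spread.

**Lemma 7.** *(a) Suppose that $F_n\in\mathcal B_R$ and, along a subsequence, $\tilde F_n\Rightarrow\tilde F$ and $u_{F_n}/\delta^2\to U$ weakly in $L^2(Z\times(0,1))$. Then $\tilde F$ has intercept density $f_0$, and $(M,U)\in\bar{\mathcal A}$ for $M(a)=f_0(a)\,\mathbb E_{\tilde F}(bb^\top\mid a)$.*

*(b) Given $(M,U)\in\mathcal A$ and $\epsilon>0$, there are $r,k,K_n$ as in Lemma 5(b) and distributions $F_n\ge K_n$ with*
$$J(k)\ge\mathcal E(M)-\epsilon,\qquad\limsup\|u_{F_n}/\delta^2-U\|_w\le\epsilon,$$
*and with $u_{F_n}=0$ where $\rho(v)<r$.*

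## 6. Conclusion

When the slopes are constant, the NPMLE disperses them because a dispersed distribution fits noise better. The dispersion is nonrandom to first order, so its stability across samples is not evidence of heterogeneity. It also vanishes very slowly: with one slope, halving it takes about eighty times as many observations.

We have not evaluated $\kappa$, nor found the fluctuations of the likelihood ratio around $\Lambda m$ that a test of exact level would require. Unbounded $z$ and unbounded intercept distributions are also not covered.

## Appendix A. Proofs

**Proof of Lemma 1.** Put $s_0=AN^{-1/(2d)}$. Cover $D$ by at most $2N$ sets of diameter $s_0$, and let $E$ be the span of one point from each. The projection of $D$ on $E^\perp$ lies in the ball of radius $s_0\le A$ and has $\mathcal N(s)\le C(A/s)^{2d}$ for $s\le A$. By (F2) on $E^\perp$ and a volume bound on $E$,
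$$\log\mathcal N(s,t\operatorname{conv}D)\le C(tA/s)^\lambda+2N\log(1+Ct^2/s).$$
The claim follows because $\gamma(1+\lambda/2)=\lambda$. ∎

**Proof of Lemma 2.** (a) Take a $\sqrt S$-net of at most $e^S$ outcomes $u_j$. Since $\mathbb E\exp\{W(u_j)/4-\|u_j\|^2/32\}=1$, the maximum of $W(u_j)-\|u_j\|^2/8$ exceeds $4(S+x)$ with probability at most $e^{-x}$. By Dudley's inequality, the supremum of $|W(u-u')|$ over outcomes with $\|u-u'\|\le\sqrt S$ has $L^2$ norm at most $CS$. Finally, $Y\ge0$, and $\|u\|^2\ge\|u_j\|^2/2-S$ for the nearest $u_j$. This bounds $\mathbb EY^2$. Every payoff is at most $\mathbb EY-\frac14\mathbb E\|u\|^2$, which gives the rest.

(b) Identify $W$ with its iid coordinates. Talagrand's (1996) inequality says that a law with relative entropy $D$ from the standard Gaussian product law can be coupled to it with mean squared $\ell^2$ distance at most $2D$. Put $\pi_j=\mathbb P(I=j)$. The law of $W$ given $I=j$ has relative entropy at most $\log(1/\pi_j)$. We can therefore construct $(W^j,G^j)$, distributed as $(W,G)$ given $I=j$, with
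$$\sum_j\pi_j\mathbb E\|W-W^j\|^2\le2T.$$
The payoff of $G$ equals $\sum_j\pi_j\mathbb E\{W^j(u^j)-\frac12\|u^j\|^2\}$. Replace $W^j$ by $W$, bound the change by Cauchy–Schwarz, and use concavity.

(c) Take a policy with nonnegative payoff, and let $u_e$ be its outcome under the maps $e_k$. Partition the possible values of $u_e$ into at most $e^{S'}$ sets of diameter $\sqrt{S'}$, and apply (b) to the index of the set containing $u_e$. This costs at most $C\sqrt{SS'}$. The new outcome is
$$u_e'=\sum_j\pi_j(u_e^j-\mathbb Eu_e^j),$$
because $\mathbb Eu_e=0$. Hence $\|u_e'\|\le\sqrt{S'}$ surely, while $\mathbb E\|u'\|^2\le CS$. Taking the conditional expectation given the restricted $W$ preserves these bounds and does not lower the payoff. Passing to $h_k+e_k$ now changes the payoff by
$$\mathbb E\{W(u_e')-\langle u',u_e'\rangle-\tfrac12\|u_e'\|^2\}\ge-C\sqrt{SS'},$$
where Dudley's inequality bounds the first term. ∎

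**Proof of Lemma 3.** *The unitary map.* Let $\check u(z,\xi_1)$ be the unitary Fourier transform of $u$ in $v$. For $\xi=(\xi_1,\zeta)$ define
$$\widehat{\mathcal Ru}(\xi)=|\xi_1|^{-(d-1)/2}\,\check u(\zeta/\xi_1,\xi_1).$$
The substitution $\zeta=\xi_1z$ shows that $\mathcal R$ is unitary. This is the Plancherel formula for the Radon transform. The map turns the shear $u(z,v)\mapsto u(z,v-a-b^\top z)$ into translation by $(a,b)$, and dilation of $v$ into dilation of $\eta$.

*Localization.* The Fourier transform of $\mathcal Rh^\omega_\eta$ is $\sigma(\xi)(e^{-i\xi^\top\eta}-1)$, where
$$\sigma(\xi)=i(2\pi)^{-1/2}\,\xi_1^{-1}|\xi_1|^{-(d-1)/2}\sqrt{\omega(\zeta/\xi_1)} .$$
Let $\sqrt\omega$ be smooth. Then $\sigma$ is smooth away from zero and homogeneous of degree $-(d+1)/2$. Use a smooth cutoff to write $\sigma=\sigma_0+\sigma_1$, with $\sigma_0$ compactly supported and $\sigma_1$ zero near the origin.

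Since $|\xi|\sigma_0\in L^2$, the first part is Lipschitz in $\eta$. Up to a constant factor the second is $\phi(\cdot-\eta)-\phi$, with $\hat\phi=\sigma_1$. All the derivatives $\partial_j(\xi_l\sigma_1)$ lie in $L^2$, so $|y|\nabla\phi(y)\in L^2$. Hence $\eta\mapsto1_{Q^c}\mathcal Rh_\eta^\omega$ is Lipschitz on each compact cube inside $Q$, and its range there has covering number $O(s^{-d})$.

On all of $Q$ we have $\|h_\eta^\omega-h_{\eta'}^\omega\|^2\le C|\eta-\eta'|$. A boundary layer of width $\epsilon$ thus needs at most $C\epsilon s^{-2d}$ sets for small $s$. This proves the covering bound in (b). By Lemmas 1 and 2(c), replacing $h^\omega$ by $1_Q\mathcal Rh^\omega$ changes $V(tF)$ by $o(t^\gamma)$, uniformly over distributions $F$ on $Q$.

*The limit.* Work in $L^2(d\eta)$, with general $\omega$. Put $\varphi(t)=V(tF_\square)$ and $\kappa=\liminf t^{-\gamma}\varphi(t)$, which is finite by (F1) and Lemmas 1 and 2(a). Let $V^-$ be the value when policies may depend only on the white noise in $Q$.

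Take such a policy for $tF$, where $F$ is any compactly supported distribution. Translate the policy, together with the noise it uses, by the vectors $s+j$ with $j\in\{0,\dots,N-1\}^d$. The outcomes are independent and centered, so their payoffs add. Average over $s\in Q$. The resulting mean measure has density at most $t$ and is supported in a cube of side $N+C_F$. Dilating the types by a factor multiplies squared norms by that factor, so
$$N^dV^-(tF)\le\varphi\big(t(N+C_F)^{d+1/2}\big).$$
Here $(d+\frac12)\gamma=d$, the function $\varphi$ is increasing, and the ratio of consecutive arguments tends to one. Letting $N\to\infty$ gives
$$V^-(tF)\le\kappa t^\gamma. \tag{6}$$

For smooth $\sqrt\omega$, localization and the last sentence of Lemma 2(c) give $V(tF)\le V^-(tF)+o(t^\gamma)$ uniformly over $F$ on $Q$. Thus both limits in (a) exist and equal $\kappa$.

By (F1) and Lemmas 1 and 2(c), changing $\omega$ to $\omega'$ changes $t^{-\gamma}V(tF)$ by at most $C\|\omega-\omega'\|_1^{\gamma/4}+o(1)$, uniformly in $F$. This extends the limits to all $\omega$ and proves continuity. Homogeneity is immediate.

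The expectation in (2) is at least $V(tF_\square)$. It is at most $\sup_FV(tF)$, since centering a near maximizer $G$ at $\mathbb EG$ in place of $F_\square$ only reduces the expected penalty.

For positivity, choose $\eta,\eta'$ such that $\psi=1_Q\mathcal R(h_\eta^\omega-h^\omega_{\eta'})\ne0$, which is possible by translation. Let $F$ put mass $\frac12$ on each, and move mass $\epsilon\operatorname{sign}W(\psi)$ from $\eta'$ to $\eta$. The payoff is positive for small $\epsilon$, so (6) gives $\kappa>0$. ∎

**Proof of Lemma 4.** (a) For $v\notin[0,1]$ the true response is certain, and $\int|u_F|g\le2H^2(F)$ over that region. A type whose threshold leaves $[-\epsilon,1+\epsilon]$ contradicts the certain response on a set of probability at least $c_\epsilon$. For bounded $b$ this follows from convexity of $Z$. For large $b$, the threshold lies outside $[-1,2]$ on at least half of $Z$. This proves the first bound.

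Take $\epsilon=1$ and move those types to $(\frac12,0)$, obtaining $F^\circ$. Then
$$\int_{-1}^22v\,u_{F^\circ}(z,v)\,dv=\mathbb E_{F^\circ}(a+b^\top z)^2-\mathbb E_{F_0}a^2.$$
This quadratic polynomial has $L^1(Z)$ norm at most $CR\delta^2$, so its coefficients are $O(R\delta^2)$. This proves the second bound.

For every $b$, the set $\{z\in Z:b^\top z\ge0\}$ has measure bounded below. So $F\{a\ge1-r\}$ is at most a constant times the average of $p_F$ over $Z\times[1-2r,1-r]$. Since $p_F\le2p_0+2(\sqrt{p_F}-\sqrt{p_0})^2$, this average is at most $C(r+H^2/r)$. The other endpoint is treated in the same way.

Finally, the slopes tend to zero in $F$-probability, $p_F$ is monotone in $v$, and $p_0$ is continuous. Hence $H(F)\to0$ implies uniform convergence.

(b) Put $\delta'=\sqrt R\,\delta$. The types whose threshold leaves $[-1,2]$ form one block, with weight $\Phi=\delta'^{-1/2}$. The remaining types form a bounded set. For $\beta=\delta',2\delta',4\delta',\dots$, take those with $\beta/2<|b|\le\beta$ (with $|b|\le\beta$ at the first scale), and divide them into blocks by intercept intervals of length $\beta$. Fix an intercept $a$ in each block and give the block the weight
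$$\Phi=(\beta/\delta')^{1/2}\max\{\rho(a),\beta\}^{-1/2}\le(\beta/\delta')^2+\max\{\rho(a),\beta\}^{-2/3}.$$
By (a), $\int\Phi\,dG\le C$. Hence $p_G\in C\operatorname{conv}D$, where $D=\{0\}\cup\{\mathbf 1_\eta/\Phi(\eta)\}$.

Types in a block of scale $\beta$ disagree only where $|v-a|\le C\beta$. Write $e^2\Phi^2$ for the $\mu$-measure of a block's disagreement set, and let $C'$ be large. There are three cases.

* If $\rho(a)\ge C'\beta$, then $e^2\le C\delta'$. At most $Cr/\beta$ of these blocks at scale $\beta$ have any disagreement on $\{\rho(v)\le r\}$.
* If $|\rho(a)|<C'\beta$, then $e^2\le C\delta'\log n$. There are $O(1)$ such blocks per scale. The same bound holds for the first block.
* If $\rho(a)\le-C'\beta$, then $e^2\le C\delta'\beta/|\rho(a)|$. Since $d\ge2$, these blocks have $\sum e^{2d}\le C\delta'^d$ per scale.

By (F1), the restriction of $D$ to $\{\rho(v)\le r\}$ has
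$$\mathcal N(s)\le C/\delta+C\delta'^{d-1}(r+\delta'\log^{d+1}n)\,s^{-2d}.$$
For the blocks in the last assertion, $\sum e^{2d}\le C_R\delta^{d-1}(1/B+o(1))$. Apply (5) in both cases. ∎

**Proof of Lemma 5.** *Splitting.* Dividing a subprobability measure among $N=O(1/\delta)$ disjoint sets, and treating the pieces as a list, cannot raise the value. We claim that it lowers the value by only $o(m)$.

By (F1) and Lemmas 1 and 2(a), a policy with nonnegative payoff has $\mathbb E\|u\|^2\le Cn^{\gamma/2}\le Cm\delta^{-1/2}$. Rescale its pieces so that their masses are rounded to adjacent integers, independently and without bias. This costs $O(N)$. Apply Lemma 2(b) to the vector of rounded masses, which has at most $(\sqrt n+2)^N$ values. All masses become nonrandom, at a further cost of $O\{(m\delta^{-3/2}\log n)^{1/2}\}=o(m)$.

*Large slopes.* In (a), split $F_n$ into the blocks of Lemma 4(b). By Lemma 2(c), deleting the blocks not contained in $\{|a|\le2,|b|\le B\delta\}$ costs at most $C_RB^{-1/(4d+2)}m$. As $B$ is arbitrary, we may assume in both parts that the rescaled measure lies in a fixed bounded box.

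*Separating the cubes.* Divide that box into dyadic boxes $P$ of side $\ell\le r$. In the original coordinates, each $P$ is a row of $1/\delta$ cubes of side $\ell\delta$. Split the measure among these cubes. Adding a constant to the map of a cube changes nothing, so we may take the map to be $\sqrt{w_r}(\mathbf 1_\eta-\mathbf 1_{\eta'})$, where $\eta'$ is a corner of the cube. The types in a cube disagree only on a slab of width $C\ell\delta$. By (F1) and (5), the problem has size $Cm$ for large $n$, with $C$ independent of $\ell$.

Choose weights $\omega_P$ with smooth square roots, a common bound and a common bounded support, within $\ell$ in $L^1$ of $w_r(\cdot,a_P)$. Here $a_P$ is the central intercept of $P$. Replace $w_r$ by $\omega_P$ in the maps of the cubes of $P$. By uniform continuity, the integral of $(\sqrt{w_r}-\sqrt{\omega_P})^2$ over each slab is at most $\epsilon_\ell\ell\delta$, where $\epsilon_\ell\to0$ with $\ell$. The only exceptions are a bounded number of cubes near $a=r$ and $a=1-r$. By (F1), (5) and Lemma 2(c), the value changes by at most $(\epsilon_\ell'+o(1))m$, where $\epsilon_\ell'\to0$.

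Now apply $\mathcal R$ and multiply the map of each cube by the indicator of that cube. By Lemma 3(b) and scaling, for every $\epsilon$ the discarded parts have $\mathcal N(s)\le C_{\epsilon,\ell}/\delta+\epsilon\delta^{d-1}s^{-2d}$. The value therefore changes by $o(m)$.

*Summation.* Different cubes now map into orthogonal subspaces, so their values add. By Lemma 3 and scaling, a cube of $P$ with mass $\pi$ has value at most
$$\{\kappa(\omega_P)+\epsilon\}(n\ell\delta\pi^2)^{\gamma/2}+C_{\epsilon,\ell}.$$
The matching lower bound holds when the measure is uniform on the cube. The constants sum to $O(1/\delta)=o(m)$. By concavity, with equality for equal masses,
$$\sum_{\text{cubes of }P}(n\ell\delta\pi^2)^{\gamma/2}\le(1+o(1))\,m\,\ell^d\{\tilde F_n(P)/\ell^d\}^\gamma .$$

For (a), use $\limsup\tilde F_n(P)\le\tilde F(\bar P)$ and let $\ell\to0$. The step functions $\tilde F(\bar P)/\ell^d$ converge a.e. to the density of the absolutely continuous part of $\tilde F$. They are bounded in $L^1$, so their $\gamma$th powers are uniformly integrable. For (b), apply the lower bound to step densities that increase to $k$. ∎

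**Proof of Lemma 6.** *A maximal inequality.* Consider a class of functions with $|\phi|\le K$ and $n\mathbb E\phi^2\le\sigma^2$. Suppose that, with probability at least $1-1/n$, the vectors $(\phi(x_i,y_i))_{i\le n}$ form a set of size $S$. Put $T=\sup_\phi|\sum_i(\phi-\mathbb E\phi)|$ and $\psi(x)=x^{1/(2d+2)}+x^{1/2}$. Then
$$\mathbb ET\le CS\{\psi(\sigma^2/S+K)+K\},\qquad\operatorname{Var}T\le C(\sigma^2+K\,\mathbb ET). \tag{7}$$
The second inequality is standard (Boucheron, Lugosi, and Massart, 2013, Chapter 11). For the first we follow van der Vaart and Wellner (2011). Write $SA$ for the expected supremum of the symmetrized process. Symmetrization and contraction give $\mathbb E\sup\sum_i\phi^2\le\sigma^2+8KSA$. The inequalities of Dudley and Jensen then give $A\le C\psi(\sigma^2/S+8KA)+K$, which implies (7).

*Parts (a) and (b).* Discard the observations with $q_0<r_n=\delta^2/\log n$. They contribute at most the sum of their values of $\log(1/q_0)$, which has mean $O(nr_n^2\log n)=o(m)$. For the others we use the midpoint device of Birgé and Massart (1993):
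$$\log\frac{q_F}{q_0}\le2\phi_F,\qquad\phi_F=1\{q_0\ge r_n\}\log\frac{q_F+q_0}{2q_0}.$$
We have $\log x\le2(\sqrt x-1)$, and $|\log x|\le C|\sqrt x-1|$ for $x\ge\frac12$. Hence
$$\mathbb E\phi_F\le-H^2(F)/C+Cr_n^2,\qquad\mathbb E\phi_F^2\le CH^2(F).$$
The mean of $\phi_F$ restricted to any covariate region is also at most $Cr_n^2$.

Next, $|\phi_F-\phi_G|\le|p_F-p_G|/q_0$. Consider the measure with mass $n^{-1}q_0^{-2}1\{q_0\ge r_n\}$ at each observation. Its expectation is regular and its atoms are at most $(\log n)^2/m$. By Bernstein's inequality and a union bound over intervals with endpoints in $n^{-1}\mathbb Z$, it is regular with probability at least $1-1/n$. So Lemma 4(b) supplies the sizes needed in (7).

For $F\in\mathcal B_R$, Lemma 4(a), applied separately to slopes above and below $\delta^{2/3}$, shows that $q_F/q_0\le CR$ where $\rho(v)\ge\delta^{2/3}$. We apply (7) with $\sigma^2=CR^2m$ on two regions.

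* Where $\rho(v)\ge\delta^{2/3}$, take $S=CRm$ and $K=C\log(2R)$. Then $\mathbb ET\le CR^{3/2}m$.
* Elsewhere, take $S=CRm\delta^{1/(4d+2)}$ and $K=C\log n$. Then $\mathbb ET=o(R^{3/2}m)$.

On $\mathcal B_R\setminus\mathcal B_{R/2}$ we have $n\mathbb E\phi_F\le-R^2m/C$. For $R$ above a large constant, Chebyshev's inequality shows that the fluctuations exceed half of this drift with probability $O(\log n/(R^2m))$. Summing over dyadic $R$ proves (a).

For (b), the region $\delta^{2/3}\le\rho(v)<r$ has $S=C_Rr^{1/(2d+1)}m$ and bounded $K$. There $T\le C_Rr^{1/(4d+2)}m+o_P(m)$.

*Part (c).* Write $L_r=\sum_i\log(1+\xi_i)$, where
$$\xi_i(F)=1\{\rho(v_i)\ge r\}\,\frac{u_F(x_i)\{y_i-p_0(x_i)\}}{p_0(x_i)\{1-p_0(x_i)\}}.$$
On $\mathcal B_R$ we have $|\xi_i|\le K_n\to0$ and $n\mathbb E\xi_i^2=n\|u_F\|_{w_r}^2=O(m)$. The sum of the remainders $\log(1+\xi_i)-\xi_i$ has mean $-\frac n2\|u_F\|^2_{w_r}+o(m)$. By (7), its fluctuations are uniformly $o_P(m)$.

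Take an $\epsilon\sqrt m$-net of the functions $\sqrt n\,u_F$, $F\in\mathcal U_n$, in $L^2(w_r)$, with at most $e^{C_\epsilon m}$ members $F_j$. By (7) and Dudley's inequality, passing to the net changes either side of (c) by at most $(\epsilon'+o_P(1))m$, where $\epsilon'\to0$ with $\epsilon$.

On the net we use a smooth maximum and Gaussian interpolation, as in Chernozhukov, Chetverikov, and Kato (2013). With $B=C_\epsilon/\epsilon$, the function
$$\Gamma(y)=B^{-1}\log\sum_j\exp B\{y_j-\tfrac n2\|u_{F_j}\|^2_{w_r}\}$$
is within $\epsilon m$ of the corresponding maximum. Its second derivative in a direction $\xi$ is $B$ times the variance of the coordinates of $\xi$ under the weights $\nabla\Gamma(y)$. Moving each coordinate of $y$ by at most $K_n$ multiplies these weights, and hence this variance, by a factor between $e^{-2BK_n}$ and $e^{2BK_n}$.

Let $\Xi$ be an independent Gaussian vector with the covariance of $\sum_i\xi_i$, and put $Y_s=\sqrt s\sum_i\xi_i+\sqrt{1-s}\,\Xi$ and $Y_s'=Y_s-\sqrt s\,\xi_1$. With $\xi'$ an independent copy of $\xi_1$,
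$$\frac d{ds}\mathbb E\Gamma(Y_s)=\frac n2\,\mathbb E\int_0^1\nabla^2\Gamma(Y_s'+\theta\sqrt s\,\xi_1)[\xi_1,\xi_1]\,d\theta-\frac n2\,\mathbb E\nabla^2\Gamma(Y_s)[\xi',\xi'].$$
Both terms are within a factor $e^{\pm2BK_n}$ of $\frac n2\mathbb E\nabla^2\Gamma(Y_s')[\xi',\xi']=O(m)$. The derivative is therefore $o(m)$. The same comparison of weights and the Efron–Stein inequality give $\operatorname{Var}\Gamma(Y_1)=O(m)$. Let $\epsilon\to0$. ∎

**Proof of Lemma 7.** (a) Lemma 4(a) gives the intercept marginal and shows that $M\in L^1$. For each $r$, the uniform convergence of $u_{F_n}$ gives $\|u_{F_n}\|^2_{w_r}\le(8+o(1))H^2(F_n)$. Hence $U\in L^2(w)$. Extend $U$ by zero outside $0<v<1$.

Fix a small $\epsilon$. Move to $(\frac12,0)$ the types whose threshold leaves $[-\epsilon/4,1+\epsilon/4]$. Their mass is $O(\delta^4)$, so the limits are unchanged. Outside $0<v<1$, the function $u_{F_n}/\delta^2$ is now bounded in $L^2$ and tends to zero in $L^1$, so it tends to zero weakly.

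Let $T$ replace a type $(a,b)$ by
$$\big(\epsilon+(1-2\epsilon)a+\zeta,\ (1-2\epsilon)b\big),$$
where $\zeta$ is independent and has a smooth density $\chi$ supported in $[-\epsilon/4,\epsilon/4]$. All thresholds then lie in $[\epsilon/2,1-\epsilon/2]$. We also write $T$ for the induced operations on choice probabilities and on second moment functions. Thus $Tu_{F_n}=p_{TF_n}-p_{TF_0}$.

We decompose $Tu_{F_n}/\delta^2$ as in (3). The difference of the intercept marginals gives $\alpha_0$. The types that had $|b|>B\delta$ give $\nu$. For the others, use
$$\mathbb E(\mathbf 1_{(a+\zeta,b)}-\mathbf 1_{(a+\zeta,0)})=(b^\top z)\chi(v-a)-\tfrac12(b^\top z)^2\chi'(v-a)+O(|b|^3). \tag{8}$$
This gives $\alpha_1$ and a matrix function $M_n$, with a remainder that is $O(\delta)$ after division by $\delta^2$.

Choose $B$ with $\tilde F\{|b|=B\}=0$. Then $M_n\to TM_B$ in $L^1$, where $M_B$ is the part of $M$ due to $|b|\le B$. The closed convex set $\bar{\mathcal A}$ is weakly closed, so it contains $(TM_B,TU)$.

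As $\epsilon\to0$, $T$ tends strongly to the identity on $L^1$. It does so on $L^2(w)$ as well: it converges on continuous functions of compact support, and it is uniformly bounded because $w\asymp1/\rho$ and
$$\rho(\epsilon+(1-2\epsilon)v+\zeta)\ge(1-2\epsilon)\rho(v).$$
Let $\epsilon\to0$ and then $B\to\infty$.

(b) By truncating and rescaling $\tau_I$, choose a bounded symmetric vector $\xi$ with identity covariance and a continuous density whose $\gamma$th power has integral close to $\int\tau_I^\gamma$. Take a small $\epsilon'$. Form the measure with intercept density $(1-\epsilon')f_0$ on a compact subinterval of $(0,1)$ containing the support of $M$, and with slopes
$$[M(a)/\{(1-\epsilon')f_0(a)\}]^{1/2}\xi .$$
Where $M$ is nonsingular this measure has a continuous density, and its $J$-value is close to $\mathcal E(M)$.

Convolve the intercept with a narrow smooth density $\chi$, and call the result $\mu$. Its intercept density is at most $(1-\epsilon'/2)f_0$, and its second moment function $M*\chi$ is close to $M$ in $C^1$. With the approximations chosen well enough, it dominates a continuous compactly supported $k$ with $J(k)\ge\mathcal E(M)-\epsilon$.

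Starting from $F_0$, make four changes. In the first three, the mass is taken from types with the same intercept and slope zero.

1. Place the measure $\mu$, with its slopes multiplied by $\delta$.
2. Place the measure $\delta^2\nu$.
3. Place mass $\delta^{3/2}\,da$ at the types $(a,\delta^{1/2}\alpha_1(a))$, $0<a<1$.
4. Add the density $-\delta^2\alpha_0'(a)$ at slope zero.

For large $n$ the result $F_n$ is a probability measure. By (8) and the symmetry of $\xi$, $u_{F_n}/\delta^2$ converges uniformly to (3) with $M*\chi$ in place of $M$. It vanishes where $\rho(v)<r$, for a fixed small $r$. ∎

**Proof of Theorem 1.** *The Student law.* Let a distribution on $\mathbb R^{d-1}$ have nonsingular second moment matrix $\Sigma$, and let $f$ be the density of its absolutely continuous part. We have
$$f^\gamma\le\tau_\Sigma^\gamma+\gamma\tau_\Sigma^{\gamma-1}(f-\tau_\Sigma),$$
and $\tau_\Sigma^{\gamma-1}$ is proportional to $1+b^\top\Sigma^{-1}b/(3d+1)$. Integration gives $\int f^\gamma\le\int\tau_\Sigma^\gamma$, with equality only for $\tau_\Sigma$. This is the maximum Rényi entropy property of the Student law (Costa, Hero, and Vignat, 2003). If $\Sigma$ is singular, then $f=0$. Thus in Lemma 7(a),
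$$J(\tilde F)\le\mathcal E(M). \tag{9}$$

By Lemma 3, $c\le C\rho^{-\gamma/2}$, so $c\in L^{(4d+2)/(3d+3)}$. Hölder's inequality then shows that $\mathcal E$ is finite and continuous on $L^1$. In particular, the supremum in (4) may be taken over $\mathcal A$.

*Upper bound.* Take $R$ from Lemma 6(a), and represent $F\in\mathcal B_R$ by the pair $(\tilde F,u_F/\delta^2)$. Metrize weak convergence of both components by norms, so that balls are convex. By Lemma 4(a), every sequence of these pairs with $n\to\infty$ has a convergent subsequence, and the set $\mathcal K$ of limit points is compact. On $\mathcal K$ put
$$\Psi(\tilde F,U)=J(\tilde F)-\tfrac12\|U\|_w^2.$$
By Lemma 7(a) and (9), $\Psi$ is finite and at most $\Lambda$.

Fix $(\tilde F,U)\in\mathcal K$ and $\epsilon>0$. Choose $r$ so small that Lemma 6(b) holds and $\|U\|^2_{w_r}\ge\|U\|_w^2-\epsilon$. Let $\mathcal U_n$ consist of the members of $\mathcal B_R$ represented in a closed ball around this point. Let $G$ be a countably valued near maximizer of $X_r$ on $\mathcal U_n$. Its mean $F_n$ belongs to $\mathcal U_n$ by convexity, and
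$$\mathbb EX_r(G)\le V_r(F_n)-\tfrac n2\|u_{F_n}\|^2_{w_r}.$$
If the ball is small, the limit superior of the right side divided by $m$ is at most $\Psi+\epsilon$. Otherwise a diagonal sequence would contradict Lemma 5(a) and the weak lower semicontinuity of the norm. By Lemma 6(b) and (c), with probability tending to one,
$$\sup_{\mathcal U_n}L\le\{\Psi(\tilde F,U)+3\epsilon\}m. \tag{10}$$

*Lower bound.* Given $(M,U)\in\mathcal A$, take $F_n$ and $K_n$ from Lemma 7(b). Apply a nearly optimal policy to the part $K_n$ of $F_n$. This yields a random distribution $G$ with $u_G=0$ where $\rho(v)<r$. By Lemma 5(b),
$$\liminf\mathbb EX_r(G)/m\ge\mathcal E(M)-\tfrac12\|U\|_w^2-C\epsilon .$$
Replace $G$ by $F_n$ whenever the outcome has norm above $A\sqrt m$. By Lemma 2(a), for large $A$ this costs at most
$$\mathbb E(Y+Cm-A^2m/8)_+\le Cm/A^2 .$$
Since $H(G)\le\|u_G\|_w$, all values of $G$ now lie in a ball $\mathcal B_{R'}$ with $R'$ fixed, and $L=L_r$ at each of them. Lemma 6(c) shows that, for every $\Lambda'<\Lambda$,
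$$\mathbb P\{\sup L\ge\Lambda'm\}\to1. \tag{11}$$

*Conclusion.* If $\Psi<\Lambda$ throughout $\mathcal K$, then (10) on a finite cover would contradict (11). So $\Psi=\Lambda$ somewhere on $\mathcal K$. Hence $\Lambda$ is finite and (4) has a solution $(M_*,U_*)$.

The functional $\mathcal E$ is homogeneous of degree $e=(d-1)/(4d+2)<1$. It follows that $\Lambda>0$. Differentiating along the ray through the solution gives $\|U_*\|_w^2=e\,\mathcal E(M_*)>0$.

Suppose that $M_*$ were singular on a set of positive measure. Adding $\epsilon$ times a suitable member of $\mathcal A$ would raise $\mathcal E$ by at least a multiple of $\epsilon^e$, at a cost $O(\epsilon)$. So every solution is positive definite almost everywhere. The function $\det^{1/(4d+2)}$ is strictly concave on positive definite matrices, and the penalty is strictly convex. Therefore the solution is unique.

By the case of equality in (9), $\Psi=\Lambda$ at exactly one point of $\mathcal K$, namely $(f_0\tau_\Sigma,U_*)$. Cover the part of $\mathcal K$ outside an open neighborhood of this point by finitely many balls for which the constant in (10) is below $\Lambda$. By Lemma 6(a) and (11), with probability tending to one every NPMLE is represented in that neighborhood. This proves the convergence in parts 1 and 2. The bounds on $H(\hat F_n)$ follow from $\hat F_n\in\mathcal B_R$ and $U_*\ne0$.

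Equations (10) and (11) give $L(\hat F_n)/m\to\Lambda$. Finally, limit points of single index members of $\mathcal B_R$ have constant slope, so $J=0$ and $\Psi\le0$ at those points. A finite cover of them and (10) show that the single index supremum is at most $o_P(m)$. It is at least $L(F_0)=0$. ∎
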